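# Minimax Limits for the Overall Change Point of Gaussian Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ghosal model a sequence of $n$ curves by letting each of $p$ wavelet features change at most once, at its own time. The similarity of two curves is the fraction of features they share, and the overall change point minimizes the ratio of between-group to within-group similarity. We determine how well these two quantities can be estimated as $p\to\infty$. We assume independent Gaussian noise of known variance, and a known lower bound $\kappa=O(1)$ on the standardized size of every change. If $p/n\to\infty$, the entrywise minimax risk for the similarity matrix is of order $\exp\{-\kappa\sqrt{\log(p/n)}\}$. We find its leading constant outside one transitional range of $n$. If $5\le n\le\exp(e^{\sqrt{\log p}})$, the minimax excess of the ratio over its minimum is of order $\exp(-\kappa\sqrt{\log p})$, with no loss from $n$. If also $\kappa$ is fixed and $n\ge\sqrt p$, this is the minimax rate for the relative location of an interior change point with a quadratic margin. In contrast, no prior that is independent across features gives a uniformly consistent posterior mean of the similarity matrix.

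## 1 Introduction

Much of the theory of change points for curves and long vectors assumes that all affected coordinates change together. Berkes et al. (2009) and Aue et al. (2018) studied a common change in a mean function. Liu et al. (2021) found the minimax rate for detecting a common change in high dimension. Bastian et al. (2026) and Bücher and Decker (2026) allowed the change times to differ and studied inference on the individual coordinates. Li and Ghosal (2018) instead summarized the separate changes of all wavelet coefficients by one overall change point, defined through the similarity matrix of Suarez and Ghosal (2016). Their results give posterior consistency for the curves, and for the change structure of each fixed coefficient, as the noise vanishes. They do not bound the error of either summary.

With two curves, the similarity is a proportion of zero normal means. Jin (2008) estimated such proportions by Fourier methods. Carpentier and Verzelen (2019) found, up to constant factors, the minimax separation for testing the number of nonzero means. Their work is the closest to ours. For $p$ means whose nonzero values exceed $\kappa$ in modulus, their separation corresponds to an error $\exp(-c\kappa\sqrt{\log p})$ with $c$ undetermined. With more curves, each change must also be attributed to a time, and neighboring times are nearly indistinguishable.

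In this paper, we prove lower bounds for both summaries and construct estimators that attain them. We work with Gaussian noise of known variance and a known minimal standardized change $\kappa$. For fixed $\kappa$ and $p\to\infty$, the results are as follows.

- If $p/n\to\infty$, the entrywise minimax risk for the similarity matrix is asymptotically between one and two times $\exp\{-\kappa\sqrt{\log(p/n)}\}$. The factor is two if $\log n\ll\sqrt{\log p}$, and one if $\log n\gg\sqrt{\log p}$ (Theorem 1).
- If $5\le n\le\exp(e^{\sqrt{\log p}})$, the minimax excess ratio is of order $\exp(-\kappa\sqrt{\log p})$ (Theorem 2). This includes $n\gg p$, where the matrix that defines the ratio cannot be estimated consistently.
- If also $n\ge\sqrt p$, the same rate is minimax for the relative location of an interior change point with a quadratic margin (Theorem 3).

The lower bounds follow the two-prior method of Lepski et al. (1999), and the estimators use the window function of van der Maas (1954). The new ingredients are a pair of priors that exchange changes between two times, and a statistic that assigns a change to its exact time in expectation. Section 7 shows that feature-wise posteriors fall short of these limits.

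## 2 Model

We follow the finite model of Li and Ghosal (2018), with $\sigma$ known as in their Section 6. Each of $n$ curves is observed in white noise of variance $\sigma^2/r$. We multiply its $p=2^J$ wavelet coefficients by $\sqrt r/\sigma$ and collect the $n$ values of feature $j$ in a vector. Then
$$X_j=\theta_j+Z_j,\qquad Z_j\overset{\rm iid}\sim \mathrm N(0,I_n),\qquad j=1,\dots,p .$$

For $1\le t<n$, let $m_t=\sqrt{t(n-t)/n}$, and let $u_t$ be the unit vector with entries $m_t^{-1}(\mathbb 1\{i>t\}-(n-t)/n)$. A feature that changes at most once has the form
$$\theta_j=\mu_j\mathbf 1+a_ju_{\tau_j}.$$
Here $a_j$ is the mean of the two-sample $z$-statistic at the true change time. Let $\Theta(\kappa)$ be the set of such parameters in which, for each $j$, either $a_j=0$ or $|a_j|\ge\kappa$. A condition of this kind is needed because the similarity is discontinuous at $a_j=0$.

Throughout, $\kappa>0$, $K=\max(1,\kappa)$ and $\ell=\sqrt{\log p}$. The letter $B$ denotes a universal constant that may change between occurrences, and $\lesssim$ hides such a constant.

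For $s\le t$, we have $\rho_{st}=\rho_{ts}=\langle u_s,u_t\rangle=[s(n-t)/\{t(n-s)\}]^{1/2}$. In particular,
$$\rho_{t-1,t}\ge\tfrac12,\qquad \|u_t-u_{t-1}\|^2=2(1-\rho_{t-1,t})\le 2m_t^{-2}.\tag{1}$$

Let $F=p^{-1}\sum_{j:a_j\ne0}\delta_{\tau_j}$. For a signed measure $G$, write $Gv=\int v\,dG$, and let $\|G\|_1$ be its total variation norm. The similarity of curves $i<i'$ is
$$S(i,i')=\frac1p\sum_j\mathbb 1\{\theta_{ji}=\theta_{ji'}\}=1-F\{i,\dots,i'-1\}.$$

Split the curves after the $k$th, where $2\le k\le n-2$. A change at $t$ separates the following fractions of the between-group and within-group pairs:
$$b_k(t)=\min\Big\{\frac tk,\frac{n-t}{n-k}\Big\},\qquad
w_k(t)=\frac{t(k-t)_++(n-t)(t-k)_+}{\binom k2+\binom{n-k}2}.$$
Define
$$C_G(k)=\frac{1-Gb_k}{\max(1/4,\,1-Gw_k)}.$$
Since $k^2/4\le\frac47\{\binom k2+1\}$, we have $w_k\le4/7$, so the floor $1/4$ is inactive at $G=F$. Thus $C=C_F$ is the ratio of the mean similarities between and within the groups. The overall change point $k^*$ is its smallest minimizer.

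Our time indices are one less than those of Li and Ghosal. We average over distinct pairs, in agreement with their normalization, although their displayed sum also includes the diagonal.

Let $\mathcal V$ consist of the constant function 1 and all $b_k$ and $w_k$. If $G\ge0$ has mass at most 2, then for any signed $G'$,
$$\max_k|C_{G'}(k)-C_G(k)|\le20\max_{v\in\mathcal V}|(G'-G)v|.\tag{2}$$
We study the risks
$$R_S=\inf_{\hat S}\sup_{\Theta(\kappa)}\max_{i<i'}\mathrm E|\hat S(i,i')-S(i,i')|,\qquad
R_C=\inf_{\hat k}\sup_{\Theta(\kappa)}\mathrm E\{C(\hat k)-C(k^*)\}.$$

## 3 Prior Distributions

We construct pairs of priors for one feature, concentrated on the vectors $au_t$ with $a=0$ or $|a|\ge\kappa$. Let $H^2=\int(\sqrt{p_0}-\sqrt{p_1})^2$, where $p_0,p_1$ are the resulting marginal densities of $X_j$. When the features are drawn independently, the total variation distance between the two laws of the data is at most $\sqrt{pH^2}$.

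We shall twice use the bound
$$\big|\operatorname{Im}\sqrt{z^2\pm\kappa^2}\big|\le\sqrt{y^2+\kappa^2},\qquad z=x+\mathrm iy,\tag{3}$$
which follows from $2(\operatorname{Im}\sqrt w)^2=|w|-\operatorname{Re}w$.

**Lemma 1.** *Let $T\ge2$, $N=\cosh\{\kappa(T+1/T)\}$ and $D_T=e^{BK^2}T^9e^{-T^2}$.*

*(a) For each $t$, there are two priors on the multiples of $u_t$ whose probabilities of a change differ by $2(1-1/T)/(1+N)$, and for which $H^2\le D_T$.*

*(b) For $s\ne t$, there are two priors under which the feature always changes, at $s$ or at $t$, and for which $H^2\le D_T\|u_s-u_t\|^2$. They give the time $s$ the probabilities $(1+\gamma)/2$ and $(1-\gamma)/2$, where $\gamma=(1-1/T)/N$.*

*Proof.* First, we construct a signed measure outside $(-\kappa,\kappa)$ that imitates a point mass at zero. Put $U=T+1/T$, $\alpha=\kappa U$ and $x_l=(\kappa^2+\pi^2l^2/U^2)^{1/2}$. Define
$$\nu_0=\sum_{l\in\mathbb Z}(-1)^l\frac{\alpha\sinh\alpha}{\alpha^2+\pi^2l^2}\cdot\frac{\delta_{x_l}+\delta_{-x_l}}2 .$$
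The partial fraction expansion of $\coth\alpha$ gives $\|\nu_0\|_1=\cosh\alpha=N$.

For real $\omega$ with $|\omega|\le U$, consider
$$\frac{\cos(\omega\sqrt{z^2+\kappa^2})}{(z^2+\kappa^2)\sin Uz}.$$
By (3), this function is $O(|z|^{-2})$ on the circles $|z|=\pi(l+1/2)/U$. Hence its residues sum to zero. They equal $(-1)^l\cos(\omega x_l)/(Ux_l^2)$ at $\pi l/U$, and $-1/(2\kappa\sinh\alpha)$ at each of $\pm\mathrm i\kappa$. Therefore $\hat\nu_0(\omega)=\int e^{\mathrm i\omega a}d\nu_0(a)=1$ on $[-U,U]$.

Let $\psi(a)=[\sin\{a/(4T)\}/\{a/(4T)\}]^4$ and $d\nu=\psi\,d\nu_0$. Since $\psi$ is the characteristic function of a law on $[-1/T,1/T]$, and $|a|^l\psi(a)\le(4T)^l$ for $l\le4$, we obtain
$$\hat\nu=1\ \text{on }[-T,T],\qquad \int|a|^l\,d|\nu|\le(4T)^lN,\quad l=0,\dots,4.\tag{4}$$
In particular, the positive and negative parts $\nu^\pm$ have masses $(\|\nu\|_1\pm1)/2$.

Next, we define the priors. Let $\Lambda$ have density $\frac32K^3a^{-4}\mathbb 1\{|a|\ge K\}$. Its second moment is $3K^2$. A subscript $t$ on a measure denotes its image under $a\mapsto au_t$. For (a), take $\beta=2(1-1/T)/(1+N)$ and
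$$\Pi_0=\beta\nu_t^++\eta\Lambda_t,\qquad \Pi_1=\beta(\nu^-+\delta_0)_t+\eta\Lambda_t.$$
For (b), take $\beta=\gamma$ and
$$\Pi_0=\beta(\nu_s^++\nu_t^-)+\eta(\Lambda_s+\Lambda_t),\qquad
\Pi_1=\beta(\nu_s^-+\nu_t^+)+\eta(\Lambda_s+\Lambda_t).$$
In each case, choose $\eta$ to make both masses one. Then $\eta\ge1/(2T)$, $\beta\le2/N$, and the stated probabilities hold.

It remains to bound $H^2$. Let $\phi$ be the standard normal density and $\Delta=\beta(\nu-\delta_0)*\phi$. By (4), the derivatives of orders at most four of $\hat\Delta$ and $\omega\hat\Delta$ are bounded by $B|\omega|^5e^{-\omega^2/2}\mathbb 1\{|\omega|\ge T\}$. Fourier inversion gives
$$|\Delta(x)|+|\Delta'(x)|\lesssim T^4e^{-T^2/2}/(1+x^4).$$

Let $\lambda=\Lambda*\phi$, which is even. Restricting the convolution at $|x|$ to the unit interval starting at $\max(|x|,K)$ gives $\lambda(x)\ge e^{-BK^2}/(1+x^4)$. The density of $\Lambda$ is at most $3K^3/(1+a^4)$, so $|\lambda'(x)|\lesssim K^3/(1+x^4)$. Hence $R=\Delta/\lambda$ satisfies
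$$|R|+|R'|\le M:=e^{BK^2}T^4e^{-T^2/2}.$$

Let $\lambda_t$ be the marginal density of $X_j$ under $\Lambda_t$, and put $y_t=\langle x,u_t\rangle$ for $x\in\mathbb R^n$. We use $H^2\le\int(p_0-p_1)^2/(p_0+p_1)$. In (a), $p_0-p_1=\lambda_tR(y_t)$ and $p_0+p_1\ge\lambda_t/T$. Thus $H^2\le TM^2$.

In (b), the point masses at zero cancel, so
$$p_0-p_1=\lambda_sR(y_s)-\lambda_tR(y_t)=(\lambda_s-\lambda_t)R(y_s)+\lambda_t\{R(y_s)-R(y_t)\}.$$
Since $p_0+p_1\ge(\lambda_s+\lambda_t)/T$,
$$H^2\le2TM^2\Big\{\int\frac{(\lambda_s-\lambda_t)^2}{\lambda_s+\lambda_t}+\int\lambda_t(y_s-y_t)^2\Big\}.$$
The first integral is at most twice the Kullback–Leibler divergence between $\lambda_s$ and $\lambda_t$. By convexity, this is at most $3K^2\|u_s-u_t\|^2$. The second is at most $(1+3K^2)\|u_s-u_t\|^2$. ∎

## 4 Estimated Proportions of Changes

For $T\ge1$ and a standard normal variable $\xi$, define
$$\epsilon=\frac1{\cosh\kappa T},\quad g(z)=\epsilon\cos\big(T\sqrt{z^2-\kappa^2}\big),\quad Q(z)=\frac{1-g(z)}z,\quad q(x)=\mathrm EQ(x+\mathrm i\xi).$$
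Then $g(0)=1$, and $|g(a)|\le\epsilon$ for real $|a|\ge\kappa$. Both $g$ and $Q$ are entire, and $q$ is real on the real line.

**Lemma 2.** *For real $a$ and $x$, we have $\mathrm Eq(a+\xi)=Q(a)$ and*
$$|q(x)|+|q'(x)|\le\frac A{1+|x|},\qquad A=BT^3\epsilon\,e^{(T^2+\kappa^2)/2}.$$

*Proof.* Put $\Omega(y)=\epsilon\exp(T\sqrt{y^2+\kappa^2})\ge1$. By (3), $|1-g(x+\mathrm iy)|\le2\Omega(y)$. Moving $y$ by $1/T$ changes $\Omega$ by a factor at most $e$. The maximum principle on $|z|\le1/T$, followed by Cauchy's estimate on circles of radius $1/T$, gives
$$|Q(x+\mathrm iy)|+|Q'(x+\mathrm iy)|\lesssim T^2\Omega(y)/(1+|x|).$$
Moreover,
$$T\sqrt{y^2+\kappa^2}-\tfrac12y^2=\tfrac12(T^2+\kappa^2)-\tfrac12\big(\sqrt{y^2+\kappa^2}-T\big)^2 .$$
Integrating separately over $|y|\le T$ and $|y|>T$ gives $\mathrm E\Omega(\xi)\lesssim T\epsilon e^{(T^2+\kappa^2)/2}$, which proves the bound.

If $\xi'$ is an independent copy of $\xi$, the law of $\xi+\mathrm i\xi'$ is rotation invariant. The mean value property gives $\mathrm EQ(a+\xi+\mathrm i\xi')=Q(a)$. ∎

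For any real random variable $Y$ with variance at most one, the inequality $|\mathrm EY|\le|Y|+|Y-\mathrm EY|$ now gives
$$|\mathrm EY|\,\|q(Y)\|_{L^2}\le2A,\qquad |\mathrm EY|\,\|q'(Y)\|_{L^2}\le2A.\tag{5}$$

Take a grid $\mathcal G\subset\{1,\dots,n-1\}$ containing $1$ and $n-1$. For $t\in\mathcal G$, let $t^-,t^+$ be its neighbors in $\mathcal G\cup\{0,n\}$. Define the vector $d_t$ through the block averages
$$\langle x,d_t\rangle=m_t\big(\bar x_{(t,t^+]}-\bar x_{(t^-,t]}\big).$$
Then $\langle d_t,u_\tau\rangle=e_t(\tau)m_t/m_\tau$. Here $e_t$ is the piecewise linear hat function that equals one at $t$ and vanishes outside $(t^-,t^+)$.

For one feature $X=\theta+Z$ with $\theta=\mu\mathbf 1+au_\tau$, put
$$Y_t=\langle X,u_t\rangle,\qquad W_t=\langle X,d_t\rangle q(Y_t)-q'(Y_t).$$
Since $\langle d_t,u_t\rangle=1$, Gaussian integration by parts gives $\mathrm EW_t=\langle\theta,d_t\rangle Q(a\rho_{t\tau})$. That is,
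$$\mathrm EW_t=e_t(\tau)\chi_{t\tau}\{1-g(a\rho_{t\tau})\},\qquad
\chi_{t\tau}=\frac{m_t}{m_\tau\rho_{t\tau}}=\max\Big\{\frac t\tau,\frac{n-t}{n-\tau}\Big\}.\tag{6}$$
A bar over $W$ will denote the average over the $p$ features.

### 4.1 Full Grid

**Lemma 3.** *Let $\mathcal G=\{1,\dots,n-1\}$, let $I\subset\mathcal G$ be an interval, and let $W_I=\sum_{t\in I}W_t$. Uniformly in $\mu$, $a$ and $\tau$,*
$$\mathrm EW_I=\mathbb 1\{\tau\in I\}\{1-g(a)\},\qquad \mathrm EW_I^2\lesssim nA^2 .$$

*Proof.* Now $\langle d_t,u_s\rangle=\mathbb 1\{s=t\}$, and (6) gives the mean. Define the Lipschitz vector field $V(X)=\sum_{t\in I}q(Y_t)d_t$. Then
$$W_I=\langle\theta,V\rangle+\{\langle Z,V\rangle-\operatorname{div}V\}.$$
The first term equals $\mathbb 1\{\tau\in I\}aq(Y_\tau)$, whose $L^2$ norm is at most $2A$ by (5).

For the second term, we use the second order Stein identity (Bellec and Zhang, 2021, Theorem 2.1). It states that, for a Lipschitz field $V$ of a standard normal vector $Z$,
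$$\mathrm E\{\langle Z,V\rangle-\operatorname{div}V\}^2=\mathrm E\|V\|^2+\mathrm E\operatorname{tr}\{(\nabla V)^2\}.$$
By biorthogonality, the trace is $\sum_{t\in I}q'(Y_t)^2\le nA^2$.

The two end coordinates of $V$ are at most $\sqrt nA$ in modulus. Every other nonzero coordinate has the form $m_{t-1}q(Y_{t-1})-m_tq(Y_t)$, with $|m_t-m_{t-1}|\le1$. One of the means $\mathrm EY_{t-1},\mathrm EY_t$ is $\rho_{t-1,t}$ times the other. By (1), their difference is at most $2m_t^{-2}$ times the modulus of any number between them.

Integrate $q'$ along the segment from $Y_{t-1}$ to $Y_t$. Apply (5) to the mean part of the increment and (1) to its noise part. This gives
$$\|q(Y_t)-q(Y_{t-1})\|_{L^2}\le4Am_t^{-2}+\sqrt2Am_t^{-1}.$$
Since $m_t^2\ge1/2$, each of these coordinates has $L^2$ norm at most $BA$. Hence $\mathrm E\|V\|^2\lesssim nA^2$. ∎

### 4.2 Coarse Grid

The functions in $\mathcal V$ vary slowly, so a coarser grid removes the factor $n$.

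**Lemma 4.** *Let $5\le n\le\exp(e^\ell)$ and $K\le\ell/8$. There is a signed measure $\hat F$, computed from the data, with the following property. For each $\theta\in\Theta(\kappa)$, there is a nonrandom measure $\tilde F\ge0$ of mass at most 2 such that*
$$\|\tilde F-F\|_1\le e^{BK^2-\kappa\ell},\qquad
\mathrm E\max_{v\in\mathcal V}|(\hat F-\tilde F)v|\le e^{BK^2-2K\ell}.$$

*Proof.* Put $h=e^{-2K\ell}/8$ and $T=\ell-7K$. Construct $g$ and $q$ with $(1-2h)\kappa$ in place of $\kappa$. Then $\epsilon\le\min(1,e^{BK^2-\kappa\ell})$.

Start the grid at 1 and set $t^+=t+\lceil h\min(t,n-t)\rceil$. It reaches $n-1$ in $O(h^{-1}\log n)$ steps. Since $m_t^2\le\min(t,n-t)$, we have $\|d_t\|^2\le3/h$. Define
$$\hat F=\sum_{t\in\mathcal G}\bar W_t\,\delta_t.$$

A block $[t,t^+]$ with an interior integer has length at most $2h\min(t,n-t)$. On such a block, both $s$ and $n-s$ vary by a factor at most $1/(1-2h)$. The same then holds for $b_k(s)$. Also, $w_k$ has Lipschitz constant at most $8/n$. Therefore, whenever $e_t(\tau)>0$,
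$$\rho_{t\tau}\ge1-2h,\qquad 1\le\chi_{t\tau}\le(1-2h)^{-1},\qquad \max_{v\in\mathcal V}|v(t)-v(\tau)|\lesssim h.$$

The weights $e_t(\tau)$ sum to one. For a feature that changes, (6) thus gives, uniformly over $v\in\mathcal V$,
$$\sum_tv(t)\mathrm EW_t=v(\tau)(1-\bar g)+O(h),\qquad \bar g=\sum_te_t(\tau)g(a\rho_{t\tau}),\quad|\bar g|\le\epsilon.$$
For a feature that does not change, every $\mathrm EW_t$ is zero. Take $\tilde F=p^{-1}\sum_{j:a_j\ne0}(1-\bar g_j)\delta_{\tau_j}$. Then $\|\tilde F-F\|_1\le\epsilon$ and $\max_{v}|(\mathrm E\hat F-\tilde F)v|\lesssim h$.

Finally, $|\langle\theta,d_t\rangle|\le2|\mathrm EY_t|$, so (5) gives $\|W_t\|_{L^2}\lesssim Ah^{-1/2}$. Thus
$$\mathrm E\|\hat F-\mathrm E\hat F\|_1\lesssim\frac{A\log n}{h^{3/2}\sqrt p}\le e^{BK^2}\ell^3e^{(1+3K-7K)\ell}\le e^{BK^2-2K\ell}.$$
Every $v\in\mathcal V$ is bounded by one, so the result follows. ∎

## 5 Similarity Matrix

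**Theorem 1.** *Let $n\ge2$ and $L=\log(p/n)\to\infty$, and let $\kappa$ stay bounded. Then*
$$\frac{1-o(1)}{2\cosh(\kappa\sqrt L)}\le R_S\le\frac{1+o(1)}{1+\cosh(\kappa\sqrt L)}.$$
*If $\kappa\log n/\sqrt{\log p}\to0$, the upper bound is an asymptotic equality. If $\kappa\log n/\sqrt{\log p}\to\infty$, the lower bound is an asymptotic equality.*

*Proof.* Note that $\ell-\sqrt L$ lies between $\log n/(2\ell)$ and $\log n/\ell$.

For the upper bounds, use the full grid with $T^2=L-4\log L$. Then $T-\sqrt L\to0$, so $\epsilon\sim1/\cosh(\kappa\sqrt L)$. By Lemma 3, every $\bar W_I$ has standard deviation $O(A\sqrt{n/p})=o(\epsilon)$. For $I=\{i,\dots,i'-1\}$, set
$$\hat S(i,i')=(1-\bar W_I)/(1+\epsilon).$$
A feature shared by the two curves contributes mean $1/(1+\epsilon)$. Any other feature contributes $g(a)/(1+\epsilon)$. The bias is therefore at most $\epsilon/(1+\epsilon)$, which proves the general upper bound.

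If $\kappa(\ell-\sqrt L)\to\infty$, use instead
$$1-\hat S(i,i')=\bar W_I-\tfrac12\bar W_{\{1,\dots,n-1\}}+\tfrac12\hat F1,$$
with $\hat F$ from Lemma 4. That lemma applies because $n\to\infty$ and $n\le p\le\exp(e^\ell)$. The first two terms estimate $F(I)-\frac12F1$ with bias at most $\epsilon/2$. The last has mean absolute error $O(e^{-\kappa\ell})=o(\epsilon)$. Hence $R_S\le\{1+o(1)\}\epsilon/2$.

For the lower bounds, suppose that two priors give a change at $s$ probabilities differing by $\beta$. Draw the features independently. Then $S(s,s+1)$ has standard deviation at most $1/(2\sqrt p)$ under each prior, so the two-point inequality gives
$$R_S\ge\tfrac12\beta\big(1-\sqrt{pH^2}\big)-\frac1{2\sqrt p}.\tag{7}$$
In both applications below, $p^{-1/2}=o(\beta)$.

For $n\ge3$, apply Lemma 1(b) with $s=\lfloor n/2\rfloor$, $t=s+1$ and $T^2=L+5\log L$. By (1), $pH^2\lesssim(p/n)D_T\to0$. Since $\gamma\sim1/\cosh(\kappa\sqrt L)$, (7) gives the general lower bound.

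For any $n\ge2$, Lemma 1(a) with $T^2=\log p+5\log\log p$ gives
$$R_S\ge\frac{1-o(1)}{1+\cosh\kappa\ell}.$$
This matches the upper bound when $\kappa(\ell-\sqrt L)\to0$, which includes the case $n=2$. ∎

For fixed $\kappa$ and $n\ge3$, consistency is impossible when $p=O(n)$. Indeed, compare $\theta_j=\kappa u_s$ for all $j$ with $\theta_j=\kappa u_{s+1}$ for all $j$, where $s=\lfloor n/2\rfloor$. By (1), these parameters are at bounded Euclidean distance. Yet $S(s,s+1)$ is zero for the first and one for the second.

## 6 Change Point Detection

We estimate the overall change point by a minimizer $\hat k$ of $C_{\hat F}$, with $\hat F$ from Lemma 4. The next result requires no condition on the shape of $C$, and it allows $\kappa$ to grow.

**Theorem 2.** *There are universal constants $c,B>0$ such that, if $5\le n\le\exp(e^{\sqrt{\log p}})$ and $K=\max(1,\kappa)\le c\sqrt{\log p}$, then*
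$$e^{-BK^2}e^{-\kappa\sqrt{\log p}}\le R_C\le e^{BK^2}e^{-\kappa\sqrt{\log p}}.$$
*The lower bound holds even if every feature is known to change at one of the times $\lceil n/4\rceil$ and $n-\lceil n/4\rceil$.*

*Proof.* We have $C(\hat k)-C(k^*)\le2\max_k|C_{\hat F}(k)-C(k)|$. The upper bound follows from (2) and Lemma 4.

For the lower bound, let $s=\lceil n/4\rceil$ and $t=n-s$, so that $t-s\ge n/5$. Write $C^\eta$ for the ratio at $F=(\frac12+\eta)\delta_s+(\frac12-\eta)\delta_t$. We first show that, for $0\le\eta\le1/2$,
$$C^\eta(k)-\min C^\eta\ge\eta/5\qquad\text{for all }k\ge n/2.\tag{8}$$

For $k\ge n/2$, the definitions give $b_k(s)\le b_k(t)$ and $w_k(s)\ge w_k(t)$. For the latter, the difference of the numerators is $s(2k-n)$ if $k\le t$, and $(t-s)(n-k)$ otherwise. Hence $C^\eta(k)\ge C^0(k)$.

For $k\le s$, we have $b_k(s)-b_k(t)=(t-s)/(n-k)\ge1/5$. By symmetry, $w_k(s)\le w_k(t)$. Hence $C^\eta(k)\le C^0(k)-\eta/5$.

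For $s\le k\le t$, with $z=k(n-k)$,
$$C^0(k)=\Big(1-\frac{sn}{2z}\Big)\Big/\Big(1-\frac{s(t-s)}{n(n-1)-2z}\Big),$$
which increases with $z$. Since $C^0(k)=C^0(n-k)$, the function $C^0$ has a minimizer $k\le s$. These three facts prove (8). By reflection, the analogous statement holds for $\eta\le0$ and $k\le n/2$.

Now apply Lemma 1(b) with $T=\ell+B_1K$. For a large universal $B_1$,
$$pH^2\le4e^{BK^2}T^9e^{-2B_1K\ell-B_1^2K^2}\le1/16.$$
Also $\gamma\ge\frac12\exp\{-\kappa\ell-(B_1+1)K^2\}$. For small $c$, this implies $p\gamma^2\ge32$.

By Chebyshev's inequality, $\eta\ge\gamma/4$ with probability at least $7/8$ under the first prior. Likewise, $\eta\le-\gamma/4$ with probability at least $7/8$ under the second. The two laws of the data are within $1/4$ in total variation, so any estimator satisfies
$$\mathrm P_0(\hat k\ge n/2)+\mathrm P_1(\hat k\le n/2)\ge3/4.$$
By (8), under one of the priors its excess is at least $\gamma/20$ with probability at least $1/4$. Thus $R_C\ge\gamma/80$. ∎

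**Corollary 1.** *Let $p\to\infty$ and $5\le n\le\exp(e^{\sqrt{\log p}})$. Then $R_C\to0$ if and only if $\kappa^2\log p\to\infty$.*

*Proof.* Since $R_C$ is nonincreasing in $\kappa$, sufficiency follows from Theorem 2 applied to $\min(\kappa,1)$. If $\kappa\ell$ is bounded along a subsequence, the lower bound keeps $R_C$ away from zero there. ∎

To bound the error in location, we must exclude nearly flat ratios. Let $\Theta_0(\kappa)$ consist of the parameters in $\Theta(\kappa)$ for which $n/4\le k^*\le3n/4$ and
$$C(k)-C(k^*)\ge\frac14\Big(\frac{k-k^*}n\Big)^2-p^{-1/4}\qquad\text{for all }k.\tag{9}$$
The last term allows for the discreteness of $F$. The proof below shows that change times spread almost uniformly satisfy (9). Under this condition, Theorem 2 alone would give only the square root of the correct rate.

**Theorem 3.** *Fix $\kappa>0$, and let $p\to\infty$ with $\sqrt p\le n\le\exp(e^{\sqrt{\log p}})$. Then, with constants depending only on $\kappa$,*
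$$\inf_{\hat k}\sup_{\Theta_0(\kappa)}\mathrm E\frac{|\hat k-k^*|}n\asymp e^{-\kappa\sqrt{\log p}}.$$

*Proof.* Put $d=|k-k^*|/n$. Because $k^*\in[n/4,3n/4]$, the definitions give
$$\|b_k-b_{k^*}\|_\infty+\|w_k-w_{k^*}\|_\infty\lesssim d.$$
For large $p$, the floor in $C_G$ is inactive on the segment from $F$ to $\tilde F$. The derivative of $C_G(k)$ along this segment is $(\tilde F-F)v_k$, where
$$v_k=\frac{C_G(k)w_k-b_k}{1-Gw_k},\qquad \|v_k-v_{k^*}\|_\infty\lesssim d.$$
Hence replacing $F$ by $\tilde F$ changes $C(k)-C(k^*)$ by $O(e^{-\kappa\ell}d)$.

Let $\zeta=\max_k|C_{\hat F}(k)-C_{\tilde F}(k)|$. By (2) and Lemma 4, $\mathrm E\zeta=O(e^{-2\kappa\ell})$. At $k=\hat k$, (9) gives
$$d^2/4\le p^{-1/4}+O(e^{-\kappa\ell}d)+2\zeta .$$
Solving for $d$ and taking expectations proves the upper bound.

For the lower bound, take $T^2=\log p+5\log\log p$. Average the priors of Lemma 1(b) uniformly over the pairs $(s,n-s)$ with $1\le s<n/2$. By convexity, $pH^2\le4pD_T\to0$. Also $\gamma\sim2e^{-\kappa\ell}$.

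Under the first prior, compare the empirical distribution function of the $\tau_j/n$ with that of the density $1+\gamma\operatorname{sgn}(1/2-x)$ on $[0,1]$. Their uniform distance is $O_{\mathrm P}(p^{-1/2}+n^{-1})=O_{\mathrm P}(p^{-1/2})$. The functions $b_k,w_k$ have uniformly bounded variation. Integrating them against this density therefore gives
$$\max_k|C(k)-\Gamma_\gamma(k/n-1/2)|=O_{\mathrm P}(p^{-1/2}),\tag{10}$$
where, for $|y|\le1/2$,
$$\Gamma_\gamma(y)=\Big(\frac12+\frac{\gamma y}{1+2|y|}\Big)\Big/\ \frac{5+12y^2-6\gamma y(1-2|y|)}{6(1+4y^2)}.$$

We have $\Gamma_0(y)=1-2/(5+12y^2)$. Thus $\Gamma_0(y)-\Gamma_0(0)\ge3y^2/5$ and $\Gamma_0''(0)=48/25$. The function $\Gamma_\gamma$ is continuously differentiable, with $\Gamma_\gamma'(0)=48\gamma/25$. Both $\Gamma_\gamma-\Gamma_0$ and its second derivative on $y\ne0$ are uniformly $O(\gamma)$.

It follows that, for small $\gamma$, the function $\Gamma_\gamma$ has a unique minimizer $y_\gamma=-\gamma\{1+o(1)\}$, and
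$$\Gamma_\gamma(y)-\Gamma_\gamma(y_\gamma)\ge\tfrac12(y-y_\gamma)^2 .$$
Here we use convexity near zero and uniform convergence elsewhere.

By (10), $(k^*/n-1/2-y_\gamma)^2=O_{\mathrm P}(p^{-1/2})$, and uniformly in $k$,
$$C(k)-C(k^*)\ge\tfrac14\{(k-k^*)/n\}^2-O_{\mathrm P}(p^{-1/2}).$$
With probability tending to one, the parameter therefore lies in $\Theta_0(\kappa)$ and has $k^*/n\le1/2-\gamma/2$. Under the second prior, it likewise lies in $\Theta_0(\kappa)$ and has $k^*/n\ge1/2+\gamma/2$.

The two laws of the data merge in total variation. Under one of them, any estimator has relative error at least $\gamma/2$ with probability at least $1/2-o(1)$. ∎

## 7 Posterior Inconsistency

Li and Ghosal (2018, Sections 3–5) give each feature an independent change time. At wavelet level $l$, the value on each segment is independently nonzero with probability $\pi_l=\min(1,\nu_22^{-\gamma_2l})$. Their estimator replaces $F$ by the average of the posterior laws of the change times. As in their equation (27), this counts a transition from zero to zero as a change.

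Their model selection lemma concerns one fixed coefficient as $r\to\infty$, so that every nonzero $|a_j|$ diverges. The next result shows what happens with many features and bounded signals.

**Proposition 1.** *(a) Suppose that each entry of $\hat S$ has the form $p^{-1}\sum_j\varphi_j(X_j)$ with $0\le\varphi_j\le1$. Then its maximal entrywise risk over $\Theta(\kappa)$ is at least $\Phi(-\kappa/2)$, where $\Phi$ is the standard normal distribution function. This covers the estimator of Li and Ghosal, and the posterior mean under any prior independent across features.*

*(b) Take their prior with known $\sigma$, fixed $\nu_2,\gamma_2>0$, and equal probabilities for the $n-1$ change times and for no change. Fix $n\ge5$, and let $J\to\infty$ with $\max_j\|\theta_j\|$ bounded. Then their estimated change point lies in $\{\lfloor n/2\rfloor,\lceil n/2\rceil\}$ with probability tending to one, whatever the true change times are.*

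*Proof.* For (a), compare $\theta_j=0$ for all $j$ with $\theta_j=\kappa u_t$ for all $j$. By the Neyman–Pearson lemma, the two risks for $S(t,t+1)$ sum to
$$\frac1p\sum_j\{\mathrm E_0(1-\varphi_j)+\mathrm E_{\kappa u_t}\varphi_j\}\ge2\Phi(-\kappa/2).$$

For (b), consider a feature at a level $l$ with $\pi_l\le1/4$. The prior odds against $\theta_j=0$ are at most $4\pi_l$. The corresponding Bayes factor has mean one under $\theta_j=0$. Hence $\mathrm E_0\Pi(\theta_j\ne0\mid X_j)\le4\pi_l$. By the Cauchy–Schwarz inequality,
$$\mathrm E_{\theta_j}\Pi(\theta_j\ne0\mid X_j)\le2e^{\|\theta_j\|^2/2}\sqrt{\pi_l}.$$

Given $\theta_j=0$, the likelihood does not involve the change time. Its conditional posterior is thus within $O(\pi_l)$ of the uniform law. Since $\pi_l\to0$, the average posterior measure converges in probability to $G=n^{-1}\sum_{t=1}^{n-1}\delta_t$. With $z=k(n-k)$,
$$Gb_k=\frac12,\qquad Gw_k=\frac{n^2-1-3z}{3(n^2-n-2z)}.$$
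The second expression is strictly decreasing in $z$. Hence $C_G$ is minimized exactly at the middle splits, and (2) completes the proof. ∎

For example, let $n\ge6$ and $\kappa$ be fixed, and let $\theta_j=\kappa u_2$ for all $j$. Every feature changes after the second curve, and $k^*=2$ is the unique minimizer of $C$. The estimator of Section 6 equals 2 with probability tending to one, while the posterior estimator in (b) converges to the midpoint.

In the climate analysis of Li and Ghosal (2018, Figure 9), ten of the fourteen splits lie within two years of the midpoint of the segment being split. This agrees with Proposition 1(b), although it does not establish the cause.
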